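# Sharp Conditions on the Control Bounds for Strong Stationarity in Elliptic MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minimizers in the optimal control of the obstacle problem need not be strongly stationary when the control is subject to bounds $a\le u\le b$. We study which data guarantee that they are. The setting is that of distributed controls, tracking objectives, a coercive second-order operator $A$ with Lipschitz coefficients, and an obstacle $\psi$ with $A\psi$ sufficiently integrable.

For constant bounds $0<a<b$, all local minimizers are strongly stationary for all targets if and only if the control-to-state map is Gâteaux differentiable at the single control $a$. For $a<b\le0$ the same holds with $b$ in place of $a$, provided that the domain is Lipschitz with connected boundary, the obstacle is uniformly negative near the boundary, and $A\psi>b$. Each condition fails for at most countably many values of the bound.

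For variable bounds that are uniformly separated by an $H^1$-function we prove a sufficient condition and a partial converse. If the domain in $\mathbb R^n$ is Lipschitz, the obstacle is uniformly negative near the boundary and $A\psi-b\in C^n$, this gives strong stationarity of all local minimizers for almost all constant shifts of the bounds that keep them separated. The exceptional shifts do not depend on the objective.

## 1 Introduction

Hintermüller, Mordukhovich and Surowiec [8] derived limiting stationarity conditions for elliptic mathematical programs with equilibrium constraints (MPECs) and bounds on the control. Their sharpest system, [8, Theorem 4.8], is of C-stationary type, and [8, Remark 4.9] raises the question of when it can be upgraded to strong stationarity. We answer this question in terms of the data for the class

$$
\begin{aligned}
&\min\ J(y,u):=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\
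&\text{s.t. }\ u\in U_{ad}:=\{u\mid a\le u\le b\text{ a.e.}\},\qquad Ay+N_M(y)\ni u .
\end{aligned}\tag{1}
$$

Here $\Omega\subset\mathbb R^n$, $n\ge1$, is open and bounded, $\alpha>0$, $y_d\in L^2(\Omega)$, and $a\le b$ belong to $L^\infty(\Omega)$. We write $V:=H_0^1(\Omega)$, with norm $\|\cdot\|$, and $(\cdot,\cdot)$ for the $L^2$ inner product. The operator $A:H^1(\Omega)\to V^*$ is given by

$$
\langle Ay,v\rangle=\int_\Omega\sum_{i,j}c_{ij}\,\partial_jy\,\partial_iv+\sum_ic_i\,\partial_iy\,v+c_0\,yv .
$$

The coefficients $c_{ij}=c_{ji}$ and $c_i$ are Lipschitz on $\overline\Omega$, the matrix $(c_{ij})$ is uniformly elliptic, and $c_0\in L^\infty(\Omega)$. We assume $\langle Av,v\rangle\ge\gamma\|v\|^2$ on $V$ with $\gamma>0$. Finally, $N_M$ is the normal cone to $M:=\{y\in V\mid y\ge\psi\}$, where

$$
\psi\in H^1(\Omega),\qquad\psi_+\in V,\qquad f:=A\psi\in L^\sigma(\Omega)\ \text{ for some }\sigma\ge2,\ \sigma>n/2 .
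$$

For $n\le3$ this covers every $\psi\in H^2(\Omega)$ with $\psi_+\in V$. These assumptions are close to those of [8, Section 5]. They are stronger than those of [8, Theorems 3.13 and 4.8], where $A$ is an abstract operator.

Let $S(u)$ be the solution of the lower-level problem, and put

$$
w(u):=S(u)-\psi,\quad\xi(u):=AS(u)-u,\quad\mathcal A(u):=\{w(u)=0\},\quad\mathcal I(u):=\{w(u)>0\}.
$$

For $u\in L^\sigma(\Omega)$, the function $w(u)$ is continuous and $\xi(u)\in L^\sigma(\Omega)$; see Section 2. We use quasi-continuous representatives, and "q.e." means outside a set of capacity zero. For measurable $Z\subset\Omega$ let

$$
V(Z):=\{v\in V\mid v=0\text{ a.e. in }\Omega\setminus Z\}.
$$

The critical cone $K=K(u)$ lies between two subspaces:

$$
V_0:=H_0^1(\mathcal I(u))\ \subset\ K:=\{v\in V_1\mid v\ge0\text{ q.e. on }\mathcal A(u)\}\ \subset\ V_1:=V(\{\xi(u)=0\}).
$$

Its polar cone is denoted by $K^-$.

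**Definition 1.1 (Multipliers and S-Stationarity).** Let $\bar u\in U_{ad}$ and $\bar y=S(\bar u)$. Let $g\in V^*$ and $j\in L^2(\Omega)$ be the partial derivatives of $J$ at $(\bar y,\bar u)$. We call $p\in V_1$ a *multiplier* if

$$
0\in j+p+N_{U_{ad}}(\bar u)\qquad\text{and}\qquad r:=A^*p-g\ \text{ vanishes on }V_0 .\tag{2}
$$

It is an *S-multiplier* if, in addition, $p\in K$ and $r\in K^-$. The control $\bar u$ is *S-stationary* (strongly stationary) if an S-multiplier exists.

Without control constraints, local minimizers are S-stationary by a theorem of Mignot [10]. With control constraints, C-stationarity was established in [8, 14] and refined by means of capacitary measures in [11]. M-stationarity was obtained in [19] under an additional assumption on approximating multipliers.

The closest result to ours is due to G. Wachsmuth [17]; see also [1, Theorem 2.8]. In our sign convention, it gives S-stationarity if $a,b\in H^1(\Omega)$ and $a\le0<b$ q.e. The same paper shows by counterexamples that neither inequality can simply be dropped. We are not aware of an earlier criterion on the data that covers general bounds with $a>0$ or $b\le0$.

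We show that the failure of S-stationarity is exceptional and can be located before the objective is chosen.

- For constant bounds with $0\notin[a,b)$, S-stationarity holds for all targets if and only if $S$ is Gâteaux differentiable at the bound nearest to zero (Corollary 4.8). For $b\le0$ this requires $f>b$, a Lipschitz domain with connected boundary, and an obstacle that is uniformly negative near the boundary.
- For variable bounds satisfying the separation condition (S) of Section 4, Theorem 4.6 gives a sufficient condition in terms of explicit controls built from the bounds and $f$. It also gives a partial converse.
- Under the regularity assumptions of Theorem 5.2, this condition holds for almost all constant shifts of the two bounds. The conclusion is then valid for all $y_d$, all $\alpha$ and all local minimizers at once.

Several ideas are borrowed. The link between unique multipliers and S-stationarity goes back to Scheel and Scholtes [13]; see [18] for Banach spaces. The use of separate multipliers for the branches of the complementarity condition follows [4, 6]. Clason, Domínguez Corella and Jauhiainen [2] use an observability assumption as a constraint qualification for a different bilevel problem. Genericity of the linear independence constraint qualification for finite-dimensional MPECs is due to Scholtes and Stöhr [15].

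The paper is organized as follows. Section 2 collects facts on the lower-level problem. Section 3 identifies the weakest constraint qualification at a given control. Section 4 turns it into conditions on the bounds and contains the main theorem. Section 5 shows that these conditions rarely fail, and Section 6 compares the results with [8].

## 2 Preliminaries and B-Stationarity

We refer to [7, Chapter 3] for capacity theory. The operator $A$ is *local*: $\langle Av,v'\rangle=0$ whenever $vv'=0$ a.e. Hence, for $L\in\{A,A^*\}$ and $v\in V$,

$$
\langle Lv,v_+\rangle\le0\quad\Longrightarrow\quad v\le0 .\tag{3}
$$

For open $O\subset\Omega$, the space $H_0^1(O)$ consists of the $v\in V$ that vanish q.e. outside $O$. If $W$ is a union of components of $O$, then $v\mapsto\chi_Wv$ maps $H_0^1(O)$ into itself and $\nabla(\chi_Wv)=\chi_W\nabla v$. This is clear for test functions and follows in general by density.

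If $e\in H^1(\Omega)$ and $Ae\in L^2(\Omega)$, then $e\in H^2_{loc}(\Omega)$ by [5, Theorem 8.8]. In particular $Ae=0$ a.e. on $\{e=0\}$.

The map $S$ is order preserving. For $u\in L^\sigma(\Omega)$ the Lewy–Stampacchia inequality $0\le\xi(u)\le(f-u)_+$ holds; see [12]. Thus $w(u)$ is continuous by [5, Theorem 8.22], and

$$
\xi(u)=(f-u)\chi_{\mathcal A(u)}\ge0,\qquad Aw(u)=(u-f)\chi_{\mathcal I(u)} .\tag{4}
$$

Conversely, $y\in M$ equals $S(u)$ if $Ay-u$ is a nonnegative $L^2$-function that vanishes a.e. on $\{y>\psi\}$.

For measurable $Z\subset\Omega$, $L\in\{A,A^*\}$ and $\phi\in L^2(\Omega)$, let $R_Z^L\phi$ be the solution $z\in V(Z)$ of

$$
\langle Lz,v\rangle=(\phi,v)\qquad\text{for all }v\in V(Z).
$$

By (3), $R^L_Z$ preserves positivity. The next lemma is a version of the torsion function argument familiar from shape optimization [7].

**Lemma 2.1 (Essential Interior).** *Let $\phi>0$ a.e. on $Z$. Up to capacity zero, the set $Z^\circ:=\{R_Z^L\phi>0\}$ does not depend on $L$ or $\phi$. Moreover:*

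1. *every $v\in V(Z)$ vanishes q.e. outside $Z^\circ$;*
2. *if $Z\subset Z'$ a.e., then $Z^\circ\subset (Z')^\circ$ q.e.;*
3. *if $v\in H^1(\Omega)$ and $v\ge0$ a.e. on $Z$, then $v\ge0$ q.e. on $Z^\circ$.*

*Proof.* Put $z:=R_Z^L\phi$. For $\varphi\in L^\infty(\Omega)$ we have $|R_Z^L(\phi\varphi)|\le\|\varphi\|_\infty z$. These functions are dense in $V(Z)$. Indeed, a functional that annihilates them has the form $\langle L\,\cdot\,,v\rangle$ with $v\in V(Z)$, and $(\phi\varphi,v)=0$ for all $\varphi$ forces $v=0$.

Convergence in $V$ implies q.e. convergence of a subsequence, so statement 1 follows. It implies the independence claim and statement 2. For statement 3, note that $\min(v_-,z)$ vanishes a.e., hence q.e. ∎

**Lemma 2.2 (Kato's Inequality on Components).** *Let $e\in H^1(\Omega)$ with $Ae\in L^2(\Omega)$. Suppose that $e_+=0$ q.e. outside an open set $O$, and let $W$ be a union of components of $O$. Then $\chi_We_+\in H^1(\Omega)$ and*

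$$
\langle A(\chi_We_+),v\rangle\le\int_{W\cap\{e\ge0\}}v\,Ae\qquad\text{for all }0\le v\in V .
$$

*If $e\ge0$, then $A(\chi_We)=\chi_WAe$.*

*Proof.* Multiplying by cut-off functions shows that $\chi_We_+$ has the weak gradient $\chi_W\nabla e_+$. Let $0\le v\in C_c^\infty(\Omega)$ and $\theta_\varepsilon:=\min(1,e_+/\varepsilon)$. Test $Ae$ with $\chi_Wv\theta_\varepsilon\in V$. The term containing $\nabla\theta_\varepsilon$ is nonnegative. Dropping it and letting $\varepsilon\to0$ gives the inequality, since $Ae=0$ a.e. on $\{e=0\}$. It extends to all $0\le v\in V$ by density.

If $e\ge0$, the inequalities for $W$ and $O\setminus W$ add up to an identity. Hence both are equalities. ∎

By [10], $S:V^*\to V$ is Lipschitz and directionally differentiable, and $d=S'(u;h)$ is characterized by

$$
d\in K,\qquad\langle Ad-h,v-d\rangle\ge0\quad\text{for all }v\in K .\tag{5}
$$

We define the *biactive set* by

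$$
\mathcal B(u):=\mathcal A(u)\cap\{\xi(u)=0\}^\circ .
$$

If $\operatorname{cap}\mathcal B(u)=0$, then $V_0=K=V_1$ by Lemma 2.1, and $S'(u;\cdot)$ is linear. Otherwise $z:=R^A_{\{\xi(u)=0\}}1$ satisfies $z\in K$ and $-z\notin K$, so the range $K$ of $S'(u;\cdot)$ is not a subspace. This is the known criterion

$$
S\text{ is Gâteaux differentiable at }u\iff\operatorname{cap}\mathcal B(u)=0 .\tag{6}
$$

Finally, as in [8, Theorem 2.1], every local minimizer $\bar u$ is *B-stationary*:

$$
\langle g,S'(\bar u;h)\rangle+(j,h)\ge0\qquad\text{for all }h\in T:=\mathbb R_+(U_{ad}-\bar u).\tag{7}
$$

## 3 Dual Optimality Conditions via Unique Continuation

In this section $J$ may be any Fréchet differentiable functional on $V\times L^2(\Omega)$. We fix $\bar u\in U_{ad}$ and write $\mathcal A,\mathcal I,\bar w,\bar\xi$ for the associated objects. We first construct two multipliers, each with one of the two required signs.

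**Lemma 3.1 (Separation).** *Let $\rho$ be a continuous sublinear functional on a normed space $X$. Let $L:L^2(\Omega)\to X$ and $\ell:L^2(\Omega)\to\mathbb R$ be linear, with $\ell(h)+\rho(Lh)\ge0$ on $T$. Then there is $x^*\in X^*$ with $x^*\le\rho$ and $\ell(h)+\langle x^*,Lh\rangle\ge0$ on $T$.*

*Proof.* The functional $\tau(x):=\inf_{h\in T}\{\rho(x+Lh)+\ell(h)\}$ is sublinear and satisfies $-\rho(-x)\le\tau(x)\le\rho(x)$. The Hahn–Banach theorem gives a linear $x^*\le\tau$. Then $\langle x^*,-Lh\rangle\le\tau(-Lh)\le\ell(h)$ for $h\in T$. ∎

**Proposition 3.2 (Two One-Sided Multipliers).** *If $\bar u$ is B-stationary, there are a multiplier $p_1$ with $r_1\in K^-$ and a multiplier $p_2\in K$.*

*Proof.* Write $d=S'(\bar u;h)$. For $i=0,1$ let $d_i=d_i(h)\in V_i$ be such that $Ad_i-h$ vanishes on $V_i$.

*Construction of $p_1$.* By (5), $\langle A(d-d_1),v-d\rangle\ge0$ for $v\in K$. Hence

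$$
\gamma\|d-d_1\|^2\le\langle A(d-d_1),v-d_1\rangle\qquad\text{for all }v\in K,
$$

and so $\|d-d_1\|\le C\operatorname{dist}(d_1,K)$. With (7) we obtain

$$
\langle g,d_1\rangle+(j,h)+C'\operatorname{dist}(d_1,K)\ge0\qquad\text{on }T.
$$

Lemma 3.1 yields $\tilde r\in K^-$ with $\langle g+\tilde r,d_1\rangle+(j,h)\ge0$ on $T$. Let $p_1\in V_1$ solve $A^*p_1=g+\tilde r$ on $V_1$. Then $(j+p_1,h)\ge0$ on $T$. Since $r_1=\tilde r$ on $V_1$, we have $r_1\in K^-$. In particular $r_1$ vanishes on the subspace $V_0\subset K$.

*Construction of $p_2$.* For $\eta\in V^*$ put $\rho(\eta):=\sup\{\langle\eta,v\rangle\mid v\in K,\ \|v\|\le1\}$. By (5), $Ad-h$ annihilates $d$ and $V_0$. Thus $e:=d-d_0\in K$ satisfies $\langle Ae,e\rangle=\langle h-Ad_0,e\rangle$, and so $\gamma\|e\|\le\rho(h-Ad_0)$.

By (7) and Lemma 3.1 with $X=V^*$, there is $v^*\in (K^-)^-=K$ with

$$
\langle g,d_0\rangle+(j,h)+\langle h-Ad_0,v^*\rangle\ge0\qquad\text{on }T .
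$$

Let $v_0\in V_0$ solve $A^*v_0=g-A^*v^*$ on $V_0$, and put $p_2:=v^*+v_0\in K$. The last inequality becomes $(j+p_2,h)\ge0$, and $A^*p_2-g$ vanishes on $V_0$. ∎

To compare $p_1$ and $p_2$ we use unique continuation from sets of positive measure. The reduction to a zero of infinite order follows the idea of [3].

**Lemma 3.3 (Unique Continuation).** *Let $\omega\subset\Omega$ be open and connected, and let $q\in H^1(\omega)$ solve $A^*q=0$ in $\omega$. If $q$ vanishes on a set of positive measure, then $q=0$.*

*Proof.* For $n=1$ this is uniqueness for an ordinary differential equation. Let $n\ge2$, and consider balls centered at a density point of $\{q=0\}$. Local boundedness [5, Theorem 8.17] gives

$$
\int_{B_\rho}q^2\le C\rho^{-n}|B_\rho\cap\{q\ne0\}|\int_{B_{2\rho}}q^2=o(1)\int_{B_{2\rho}}q^2 .
$$

Iterating, $\int_{B_\rho}q^2=O(\rho^N)$ for every $N$. Moreover $q\in H^2_{loc}(\omega)$ and $|\sum c_{ij}\partial_{ij}q|\le C(|q|+|\nabla q|)$. For Lipschitz elliptic $c_{ij}$, a solution of this inequality with a zero of infinite order vanishes identically [9, Theorem 17.2.6]. ∎

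Let $F:=\{a<\bar u<b\}$. We call a component $\omega$ of $\mathcal I$ *saturated* if $|\omega\cap F|=0$, and we define

$$
Z:=\bigcup_{\omega\text{ saturated}}\omega\ \cup\ \big((\mathcal A\cap\{\bar\xi=0\})\setminus F\big),\qquad\mathcal E(\bar u):=\mathcal A\cap Z^\circ .
$$

On $Z$ we have $\bar\xi=0$ and $\bar u\in\{a,b\}$ a.e. In particular $\mathcal E(\bar u)\subset\mathcal B(\bar u)$.

**Proposition 3.4 (Sign of the Adjoint State).** *Let $\bar u$ be B-stationary. Any two multipliers differ by an element of $V(Z)$, and every multiplier satisfies $p\ge0$ q.e. on $\mathcal A\setminus\mathcal E(\bar u)$.*

*Proof.* By (2), the difference $q\in V_1$ of two multipliers vanishes a.e. on $F$ and solves $A^*q=0$ in $\mathcal I$. By Lemma 3.3 it vanishes on every component that is not saturated. Hence $q\in V(Z)$. Applying this to $q=p-p_2$ and using Lemma 2.1 gives the second claim. ∎

The set $\mathcal E(\bar u)$ is exactly the obstruction to S-stationarity.

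**Theorem 3.5 (The Weakest Constraint Qualification).** *For $\bar u\in U_{ad}$ the following are equivalent.*

1. *$\operatorname{cap}\mathcal E(\bar u)=0$.*
2. *For every $J$ for which $\bar u$ is B-stationary, there is exactly one multiplier, and it is an S-multiplier.*
3. *$\bar u$ is S-stationary for every continuous convex quadratic $J$ for which it is a global minimizer.*

*Proof.* Under condition 1 we have $V(Z)\subset V_0$. The difference $q$ of two multipliers then satisfies $\langle A^*q,q\rangle=0$, so $q=0$. In particular $p_1=p_2$, which proves condition 2. Clearly 2 implies 3.

Now suppose $\operatorname{cap}\mathcal E(\bar u)>0$. Put $z:=R_Z^{A^*}1$ and

$$
J(y,u):=-\langle Ay,z\rangle+\int_{\{\bar u=a\}}zu+\tfrac12\|u-\bar u\|_{L^2}^2 .
$$

Let $u\in U_{ad}$, $y=S(u)$ and $\xi=\xi(u)$. Since $z\bar\xi=0$ and $\bar u\in\{a,b\}$ a.e. on $Z$,

$$
J(y,u)-J(\bar y,\bar u)=\int_\Omega z(\bar u-u)_+-\int_\Omega z\xi+\tfrac12\|u-\bar u\|_{L^2}^2 .\tag{8}
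$$

We use a weighted form of the $L^1$-estimate in [1, Theorem 2.3]. Let $e:=\bar y-y$ and $W:=Z\cap\mathcal I$. As $e_+\le\bar w$, we have $\chi_We_+\in V(Z)$. Lemma 2.2 gives

$$
0\le\int_We_+=\langle A(\chi_We_+),z\rangle\le\int_{W\cap\{e\ge0\}}z\,Ae=\int_{\{e\ge0\}}z(\bar u-u-\xi).
$$

The last equality holds because $e=0$, and hence $Ae=0$ a.e., on $\mathcal A\cap\{e\ge0\}$. Moreover $\xi$ vanishes outside $\mathcal A(u)\subset\{e\ge0\}$. Therefore $\int z\xi\le\int z(\bar u-u)_+$, and (8) shows that $\bar u$ is the unique global minimizer.

Suppose that $p$ is an S-multiplier. Since $g=-A^*z$, the function $q:=p+z\in V_1$ satisfies $A^*q=r$. As $q_+\in K$, (3) gives $q\le0$. Hence $p<0$ q.e. on $\mathcal E(\bar u)$, which contradicts $p\in K$. ∎

## 4 Strong Stationarity via Conditions on the Control Bounds

We return to the objective in (1), for which (2) yields the projection formula

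$$
\bar u=\Pi_{[a,b]}(-p/\alpha).\tag{9}
$$

Our aim is to enclose $\mathcal E(\bar u)$ in sets that are determined by the data. In this section we assume:

**(S)** There are $\zeta\in H^1(\Omega)$ and $\beta>0$ with $a+\beta\le\zeta\le b-\beta$ a.e.

If $\operatorname{ess\,inf}(b-a)>0$, then (S) holds whenever one of the bounds lies in $H^1(\Omega)$ or $C(\overline\Omega)$. It also holds if $\operatorname{ess\,sup}a<\operatorname{ess\,inf}b$. We put $Z_a:=Z\cap\{\bar u=a\}$ and $Z_b:=Z\cap\{\bar u=b\}$.

**Lemma 4.1 (No Switching).** *Let $\bar u$ be B-stationary. On each saturated component, either $\bar u=a$ a.e. or $\bar u=b$ a.e. Moreover, $Z^\circ=Z_a^\circ\cup Z_b^\circ$ q.e.*

*Proof.* Take a multiplier $p$ and set

$$
\theta:=\Pi_{[0,1]}\Big(\frac12-\frac{p/\alpha+\zeta}{2\beta}\Big)\in H^1(\Omega).
$$

By (9) and (S), $\theta=0$ a.e. on $\{\bar u=a\}$ and $\theta=1$ a.e. on $\{\bar u=b\}$. On a saturated component $\theta$ takes only these two values, so it is constant there.

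The function $v:=\min(1,R_Z^A1)$ is the sum of $(1-\theta)v\in V(Z_a)$ and $\theta v\in V(Z_b)$. Lemma 2.1 now gives the second claim. ∎

**Lemma 4.2 (The Lower Bound).** *If $\bar u$ is B-stationary, then $\mathcal A\cap Z_a^\circ\subset\mathcal B(a)$ q.e.*

*Proof.* Since $S(a)\le\bar y$, we have $\mathcal A\subset\mathcal A(a)$. By Lemma 2.1 it suffices to show that $\xi(a)=0$ a.e. on $Z_a$. On $Z_a\cap\mathcal A$ we have $f=\bar u=a$ a.e., and (4) applies.

Let $\omega$ be a component of $\mathcal I$ on which $\bar u=a$. The function $e:=\bar y-S(a)$ satisfies $0\le e\le\bar w$, so $e\in H_0^1(\mathcal I)$. In $\omega$ we have $Ae=-\xi(a)\le0$. Testing with $\chi_\omega e$ gives $e=0$ in $\omega$, and hence $\xi(a)=0$ there. ∎

The upper bound is more delicate, since $\bar y$ need not equal $S(b)$ on a component where $\bar u=b$. Let $P$ be the largest open subset of $\Omega$ on which $b>f$ a.e. We use the following condition.

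**(R)** $f>b$ a.e. in $\Omega\setminus P$.

It holds if $f>b$ a.e. It also holds if $f-b$ is continuous and its zero set has measure zero.

**Definition 4.3 (Wells and Corner Controls).** Assume (R), and fix $a_0\in L^\infty(\Omega)$ with $a_0\le a$. The components of the open set $G:=\mathcal I(a_0)\cup P$ are called *wells*. For a union $D$ of wells, the *corner control* is

$$
u_D:=\begin{cases}b&\text{on }D,\\ a_0&\text{on }\mathcal I(a_0)\setminus D,\\ \min(b,f)&\text{on }\mathcal A(a_0)\setminus D.\end{cases}
$$

We set

$$
W_D:=\mathcal I(u_D)\setminus(G\setminus D),\qquad\mathcal B_D:=\mathcal A(u_D)\cap W_D^\circ .
$$

The set $D$ is *admissible* if $W_D$ is a union of components of $\mathcal I(u_D)$.

It is *isolated* if there is an open set $U\subset\Omega$ with $U\cap G=D$ such that $\Gamma:=\partial U\cap\Omega$ is compact and has a neighborhood $N\subset\Omega$ in which $S(u_D)=\psi$ and $f-b\ge\delta$ for some $\delta>0$.

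By (4) and (R), we have $a_0\le u_D\le b$, and $u_D=b$ a.e. on $W_D$. The two extreme cases are

$$
S(u_\emptyset)=S(a_0),\quad\mathcal B_\emptyset=\emptyset,\qquad u_G=b,\quad\mathcal B_G=\mathcal B(b).\tag{10}
$$

The last identity holds because $\xi(b)>0$ a.e. on $\mathcal A(b)$. The set $G$ is admissible, and it is isolated with $U=\Omega$.

**Lemma 4.4 (The Upper Bound).** *Assume (R), and let $\bar u$ be B-stationary. Then $\mathcal A\cap Z_b^\circ\subset\mathcal B_D$ q.e. for some admissible $D$.*

*Proof.* Let $W$ be the union of the components of $\mathcal I$ on which $\bar u=b$ a.e. Since $f\ne b$ a.e., Lemma 4.1 and (4) give $Z_b=W$ up to a null set. Put $D:=G\cap W$.

We first show that $D$ is a union of wells. Each component of $\mathcal I(a_0)\subset\mathcal I$ is contained in $W$ or disjoint from it. The function $\chi_W\bar w$ is continuous and nonnegative, and its positivity set is $W$. By Lemma 2.2,

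$$
A(\chi_W\bar w)=\chi_W(b-f)\ge0\quad\text{in }P .
$$

By the weak Harnack inequality [5, Theorem 8.18], each component of $P$ is therefore also contained in $W$ or disjoint from it. Thus $G\cap W$ and $G\setminus W$ are both open, as required.

Next put $\hat y:=S(a_0)+\chi_W(\bar y-S(a_0))$. Since $0\le\bar y-S(a_0)\le\bar w$, we have $\hat y\in M$ and $\{\hat y>\psi\}=W\cup\mathcal I(a_0)$. Lemma 2.2 and (4) give

$$
A\hat y=b\ \text{ on }W,\qquad A\hat y=a_0\ \text{ on }\mathcal I(a_0)\setminus W,\qquad A\hat y=f\ \text{ on }\mathcal A(a_0)\setminus W .
$$

On $W\setminus D=W\setminus G$ we have $\min(b,f)=b$ by (R). Hence $A\hat y-u_D$ vanishes on the first two sets and is nonnegative on the third. It follows that $\hat y=S(u_D)$.

Consequently $\mathcal I(u_D)=W\cup\mathcal I(a_0)\subset\mathcal I$ and $W_D=W$. Since $\mathcal I(a_0)\setminus W$ is open, $D$ is admissible. Finally, $\mathcal A\cap W^\circ\subset\mathcal A(u_D)\cap W_D^\circ$. ∎

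The next observation will be used for the converse statements.

**Lemma 4.5 (An Obstruction).** *Let $\bar u$ be S-stationary. Let $Y\subset\{\bar\xi=0\}$ be measurable, with $\chi_Yv\in V$ for all $v\in V_1$. If $\bar y-y_d=-\varepsilon$ on $Y$ for a constant $\varepsilon>0$, then $\operatorname{cap}(\mathcal A\cap Y^\circ)=0$.*

*Proof.* Let $p$ be an S-multiplier, $z:=R_Y^{A^*}\varepsilon$ and $q:=\chi_Yp+z\in V(Y)$. Then $q_+\in K$, and locality gives

$$
\langle A^*q,q_+\rangle=\langle g+r,q_+\rangle+\varepsilon\int_\Omega q_+=\langle r,q_+\rangle\le0 .
$$

By (3), $p+z\le0$ a.e. on $Y$. Lemma 2.1 gives $p<0$ q.e. on $Y^\circ$, whereas $p\ge0$ q.e. on $\mathcal A$. ∎

We can now prove the main result.

**Theorem 4.6 (Strong Stationarity from the Data).** *Assume (S) and let $\alpha>0$.*

*(a) Suppose that both of the following conditions hold.*

- **(L)** *Either $a\le0$ a.e., or $S$ is Gâteaux differentiable at $a$.*
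- **(U)** *Either $\operatorname{ess\,inf}b>0$, or (R) holds and, for some $a_0\le a$, $\operatorname{cap}\mathcal B_D=0$ for every admissible $D$.*

*Then, for every $y_d$, every B-stationary point of (1) is S-stationary. In particular this holds for every local minimizer. If $S$ is Gâteaux differentiable at $a$, the multiplier is unique.*

*(b) Conversely, suppose that for every $y_d$ every global minimizer of (1) is S-stationary.*

- *If $\operatorname{ess\,inf}a>0$, then $S$ is Gâteaux differentiable at $a$.*
- *If $b\le0$ a.e. and (R) holds, then, with $a_0=a$, $\operatorname{cap}\mathcal B_D=0$ for every isolated $D$. In particular, $S$ is Gâteaux differentiable at $b$.*

*Proof.* (a) Let $\bar u$ be B-stationary, and let $p_1,p_2$ be as in Proposition 3.2. We claim that $\operatorname{cap}(\mathcal A\cap Z_b^\circ)=0$.

Under the second alternative in (U), this is Lemma 4.4. Under the first, (9) gives $p_2\le-\alpha\operatorname{ess\,inf}b<0$ a.e. on $Z_b$, hence q.e. on $Z_b^\circ$. Since $p_2\ge0$ q.e. on $\mathcal A$, the claim follows.

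By Lemma 4.1 we now have $\mathcal E(\bar u)=\mathcal A\cap Z_a^\circ$ q.e. If $S$ is Gâteaux differentiable at $a$, this set has capacity zero by Lemma 4.2 and (6), and Theorem 3.5 applies.

If $a\le0$, then (9) gives $p_1\ge-\alpha a\ge0$ a.e. on $Z_a$. Hence $p_1\ge0$ q.e. on $Z_a^\circ$. Together with Proposition 3.4 this shows $p_1\in K$, so $p_1$ is an S-multiplier.

(b) *The lower bound.* The function $z:=R_\Omega^{A^*}1\ge0$ is bounded by [5, Theorem 8.15]. For $u\in U_{ad}$ we have $\mathcal A(u)\subset\mathcal A(a)$, so $\xi(u)\le\xi(a)$ by (4). Therefore

$$
\int_\Omega(S(u)-S(a))=\int_\Omega z\,\big(u-a+\xi(u)-\xi(a)\big)\le\|z\|_\infty\int_\Omega(u-a).
$$

Choose $y_d:=S(a)+\varepsilon$ with $0<\varepsilon\le\alpha\operatorname{ess\,inf}a/\|z\|_\infty$. Then

$$
J(S(u),u)-J(S(a),a)\ge-\varepsilon\int_\Omega(S(u)-S(a))+\alpha\int_\Omega a(u-a)\ge0 .
$$

So $a$ is a global minimizer. Lemma 4.5 with $Y=\{\xi(a)=0\}$ gives $\operatorname{cap}\mathcal B(a)=0$.

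*The upper bound.* Let $D$ be isolated, with $U,\Gamma,N,\delta$ as in Definition 4.3, and put $\hat y:=S(u_D)$. Note that $U$ is a union of components of $\Omega\setminus\Gamma$. Thus, if two states equal $\psi$ near $\Gamma$, we may glue them: taking the first state and its control in $U$, and the second outside $U$, gives again a state and its control.

We glue $S(u_D)$ with $S(u_\emptyset)=S(a)$. Since $u_D=u_\emptyset$ outside $U$, this shows that $\hat y=S(a)$ outside $U$. It follows that

$$
W_D=\mathcal I(u_D)\cap U,\qquad\hat y=S(a)\ \text{ outside }W_D,\qquad u_D=b\ \text{ in }U .
$$

For $\lambda>0$ let $y_d:=\hat y+1$ on $W_D$ and $y_d:=\hat y-\lambda$ elsewhere. Let $(\bar y,\bar u)$ be a global minimizer; one exists because $S$ is weakly-to-strongly continuous from $L^2(\Omega)$ to $V$. We have $\bar y\ge\hat y$ outside $W_D$. Comparison with $(\hat y,u_D)$ gives

$$
\lambda\int_{\Omega\setminus W_D}(\bar y-\hat y)\le\tfrac12|\Omega|+\tfrac\alpha2\|u_D\|_{L^2}^2 .
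$$

Hence $\bar w\to0$ in $L^1(N)$ as $\lambda\to\infty$. Moreover $\bar w\le w(b)$, and $A\bar w\le-\delta\chi_{\mathcal I}$ in $N$ by (4). By [5, Theorem 8.17], $\bar w\to0$ locally uniformly in $N$.

We next show that $\bar w=0$ near $\Gamma$ for large $\lambda$. Fix $\rho>0$ such that the closed $2\rho$-neighborhood of $\Gamma$ lies in $N$. Fix $\kappa>0$ such that $\varphi:=\kappa|x-x_0|^2$ satisfies $|A\varphi|\le\delta$ for all $x_0\in\Omega$.

For large $\lambda$ we have $\bar w<\kappa\rho^2$ on that neighborhood. If $\operatorname{dist}(x_0,\Gamma)<\rho$, we may therefore test $A(\bar w-\varphi)$ with $\chi_{B_\rho(x_0)}(\bar w-\varphi)_+\in V$. Since $A(\bar w-\varphi)\le0$ where this function is positive, we get $\bar w\le\varphi$ in $B_\rho(x_0)$. Thus $\bar w(x_0)=0$.

Fix such a $\lambda$. Gluing $\hat y$ in $U$ with $\bar y$ outside $U$ gives the state $\tilde y$ of the control $\tilde u:=\chi_Ub+\chi_{\Omega\setminus U}\bar u$. Since $\tilde u\ge\bar u$, we have $\tilde y\ge\bar y$. Hence $\tilde y=\bar y$ outside $W_D$, and $\bar y\le\tilde y<y_d$ on $W_D$.

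Also $|\tilde u|\le|\bar u|$, with strict inequality wherever the two controls differ, because $b\le0$. Optimality forces $\bar u=\tilde u$. So $\bar u=b$ and $\bar y=\hat y$ in $U$.

Now $\bar y-y_d=-1$ on $W_D$, and $\bar\xi>0$ a.e. on $U\setminus W_D$ and near $\Gamma$. Thus $\chi_{W_D}v=\chi_Uv\in V$ for all $v\in V_1$. Lemma 4.5 gives $\operatorname{cap}(\mathcal A\cap W_D^\circ)=0$.

Elements of $V(W_D)$ vanish a.e. on the open set $N\cup(\Omega\setminus\overline U)$, so $W_D^\circ\subset U$ q.e. In $U$ the sets $\mathcal A$ and $\mathcal A(u_D)$ coincide. Hence $\operatorname{cap}\mathcal B_D=0$. The last assertion is the case $D=G$, by (10) and (6). ∎

To count the wells we use the following assumption.

**(D)** $\Omega$ is a Lipschitz domain, and $\psi\le-\delta_0$ a.e. near $\partial\Omega$ for some $\delta_0>0$.

**Lemma 4.7 (The Number of Wells).** *Assume (D) and (R). If every compact subset of $\Omega$ meets only finitely many components of $P$, then there are finitely many wells. If $P=\emptyset$ and $\partial\Omega$ is connected, there is exactly one well.*

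*Proof.* By [5, Theorem 8.27], $S(a_0)$ attains its zero boundary values continuously. Hence each $x\in\partial\Omega$ has an open neighborhood $U_x$ such that $U_x\cap\Omega$ is connected and contained in $\mathcal I(a_0)$. Finitely many $U_x$ cover $\partial\Omega$, and the rest of $\Omega$ is a compact set $C$. Only finitely many wells meet these $U_x$. If $\partial\Omega$ is connected, exactly one does.

Every other well $\omega$ lies in $C$, and we claim that it meets $P$. Otherwise $\omega$ is a component of $\mathcal I(a_0)$ on which $f>b\ge a_0$ a.e. Then $\chi_\omega w(a_0)\in V$, and Lemma 2.2 gives $A(\chi_\omega w(a_0))=\chi_\omega(a_0-f)\le0$. By (3), this contradicts $w(a_0)>0$ in $\omega$. Both assertions follow. ∎

**Corollary 4.8 (Constant Bounds).** *Let $a<b$ be constants and let $\alpha>0$. Consider the property that, for every $y_d\in L^2(\Omega)$, every local minimizer of (1) is S-stationary.*

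1. *If $a\le0<b$, the property holds.*
2. *If $a>0$, it holds if and only if $S$ is Gâteaux differentiable at $a$.*
3. *Let $b\le0$. Assume (D), that $\partial\Omega$ is connected, and that $f>b$ a.e. Then the property holds if and only if $S$ is Gâteaux differentiable at $b$.*

*Proof.* Cases 1 and 2 follow directly from Theorem 4.6. In case 3 we have $P=\emptyset$, so there is one well by Lemma 4.7. Hence $D\in\{\emptyset,G\}$, and (10) and Theorem 4.6 give the claim. ∎

Case 1 is known from [17]. The condition $f>b$ in case 3 is automatic if $A\psi>0$.

**Example 4.9 (The Unit Ball).** Let $\Omega$ be the unit ball, $A=-\Delta$ and $\psi=-1-|x|^2/2$, so that $f=n$. For a constant control $t$, the active set is empty if $t>-2n$ and equals $\{0\}$ if $t=-2n$. For $t<-2n$, the function $w(t)$ is radial and subharmonic. The active set is then a closed ball of positive radius on which $\xi(t)>0$, so $\operatorname{cap}\mathcal B(t)=0$.

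For $n\ge2$ points have capacity zero. Hence all local minimizers are S-stationary for *all* constant bounds $a<b$ and all targets, radial or not.

For $n=1$ this is true if and only if $b\ne-2$. Necessity follows from Theorem 4.6(b). For sufficiency only $b\le0$ needs an argument. In that case $w(u_D)$ is convex, so $\mathcal A(u_D)$ is an interval. For admissible $D$, the set $\mathcal B_D$ can therefore be nonempty only if $\mathcal A(u_D)$ is one point and $u_D=b$ on both sides of it. This forces $b=-2$.

The minimizers themselves may well be biactive. Take $n=1$, $a=-20$ and $b=-1$. Let $0\le\varphi\in C_c^\infty(\Omega)$ be even, zero near $0$, and positive on $[1/2,3/4]$, and put $u_\lambda:=\Pi_{[a,b]}(-\lambda\varphi)$. The value $(A^{-1}u_\lambda)(0)$ equals $-1/2$ for $\lambda=0$ and is below $-1$ for large $\lambda$. Choose $\lambda$ so that it equals $-1$, and put $\bar u:=u_\lambda$.

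Then $\bar y=A^{-1}\bar u$ and $\mathcal B(\bar u)=\{0\}$, and the upper bound is active around this point. With $p:=\alpha\lambda\varphi$ and $y_d:=\bar y+p''$, the control $\bar u$ is a global minimizer, because

$$
J(S(u),u)-J(\bar y,\bar u)\ge(p+\alpha\bar u,u-\bar u)+(p,\xi(u))\ge0\qquad\text{for all }u\in U_{ad}.
$$

## 5 Strong Stationarity for Almost All Bounds via Monotonicity

We now show that the conditions of Theorem 4.6 survive almost all constant shifts of the bounds. The argument rests on the separability of $V$.

**Lemma 5.1 (Increasing Families).** *Let $\Lambda\subset\mathbb R$. For $t\in\Lambda$ let $u_t\in L^\infty(\Omega)$, and let $Y_t\subset\{\xi(u_t)=0\}$ be measurable. Suppose that for $t<t'$ we have $u_t\le u_{t'}$ a.e. in $\Omega$ and $u_t<u_{t'}$ a.e. on $Y_t$. Then $\operatorname{cap}(\mathcal A(u_t)\cap Y_t^\circ)=0$ for all but countably many $t\in\Lambda$.*

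*Proof.* The spaces $X_t:=H_0^1(\mathcal I(u_t))$ increase with $t$. For $t<t'$ put

$$
e:=S(u_{t'})-S(u_t)\ge0,\qquad\phi:=u_{t'}-u_t,\qquad z:=R_{Y_t}^A\phi .
$$

On $Y_t$ we have $Ae=\phi+\xi(u_{t'})\ge\phi$. Since $(z-e)_+\in V(Y_t)$, (3) gives $z\le e\le w(u_{t'})$. By Lemma 2.1, $Y_t^\circ\subset\mathcal I(u_{t'})$ q.e., and hence $V(Y_t)\subset X_{t'}$.

If $\operatorname{cap}(\mathcal A(u_t)\cap Y_t^\circ)>0$, there is $z_t\in V(Y_t)\setminus X_t$. Its component orthogonal to $X_t$ is nonzero and belongs to $X_{t'}$ for every $t'>t$. The vectors obtained from different exceptional $t$ are thus mutually orthogonal. Since $V$ is separable, there are only countably many. ∎

**Theorem 5.2 (Almost All Bounds).** *There are countable sets $\Sigma_a,\Sigma_b\subset\mathbb R$, depending only on $(\Omega,A,\psi,a)$ and $(\Omega,A,\psi,b)$ respectively, with the following properties.*

*(a) $S$ is Gâteaux differentiable at $a+s$ for all $s\notin\Sigma_a$.*

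*(b) Let $s\notin\Sigma_a$, and let the bounds $a+s$, $b+t$ satisfy (S). Suppose that one of the following holds:*

- *$\operatorname{ess\,inf}(b+t)>0$;*
- *$t\notin\Sigma_b$, the bound $b+t$ satisfies (R), and there are finitely many wells for some constant $a_0=-k\le a+s$ with $k\in\mathbb N$.*

*Then, for all $y_d$ and $\alpha$, every local minimizer of (1) with these bounds has exactly one multiplier, and it is an S-multiplier.*

*(c) Assume (D) and $f-b\in C^n(\Omega)$. Then there is a Lebesgue null set $\Sigma_b'$, depending only on $(\Omega,A,\psi,b)$, such that the conclusion of (b) holds whenever $s\notin\Sigma_a$, $t\notin\Sigma_b'$ and the shifted bounds satisfy (S). If $f-b$ is real analytic, $\Sigma_b'$ can be chosen countable.*

*Proof.* (a) Apply Lemma 5.1 with $u_s=a+s$ and $Y_s=\{\xi(u_s)=0\}$, and use (6).

(b) Fix $k\in\mathbb N$ and a finite set $Q\subset\mathbb Q^n$, and put $a_0:=-k$. Let $\Lambda$ consist of those $t$ for which $b+t\ge a_0$ and $b+t$ satisfies (R). For $t\in\Lambda$, form the set $G_t$ of Definition 4.3 with upper bound $b+t$. Let $D_t$ be the union of the wells that meet $Q$. Put $u_t:=u_{D_t}$ and $Y_t:=W_{D_t}\subset\mathcal I(u_t)$.

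For $t<t'$ we have $G_t\subset G_{t'}$ and $D_t\subset D_{t'}$. We compare the two controls.

- On $D_t$ we have $u_{t'}-u_t=t'-t>0$.
- On $\mathcal I(a_0)\setminus D_t$ we have $u_t=a_0\le u_{t'}$.
- On $\mathcal A(a_0)\setminus D_t$ we have $u_{t'}\ge\min(b+t',f)\ge\min(b+t,f)=u_t$. By (R), the second inequality is strict a.e. outside $G_t$.

Since $Y_t\subset D_t\cup(\Omega\setminus G_t)$, Lemma 5.1 applies. Thus $\operatorname{cap}\mathcal B_{D_t}=0$ outside a countable subset of $\Lambda$. Let $\Sigma_b$ be the union of these subsets over all $k$ and $Q$.

If there are finitely many wells, every union of wells equals $D_t$ for some $Q$. Hence (U) holds under either alternative in (b). Part (a) and Theorem 4.6(a) give the conclusion.

(c) Let $\Sigma_b'$ be the union of $\Sigma_b$ and the set of critical values of $f-b$. The latter is a null set by Sard's theorem. For analytic $f-b$ it is countable, since there are finitely many critical values on each compact set [16].

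If $t$ is a regular value, the level set $\{f-b=t\}$ is a $C^1$-hypersurface. So $b+t$ satisfies (R) with $P=\{b+t>f\}$, and each point of $\Omega$ has a neighborhood meeting at most one component of $P$. By Lemma 4.7 there are finitely many wells, and (b) applies. ∎

Taking $a=0$ in part (a) shows that the conditions in Corollary 4.8 fail for at most countably many constants. Example 4.9 shows that they can fail.

## 6 Conclusions and Comparisons

Our results identify the limits produced by the penalization method of [8, Section 4]. Let $n\le3$, and consider sequences as in [8, Theorem 4.8], written for bilateral bounds. Thus $u_k\to\bar u$ in $L^2(\Omega)$, while $p_k\in K(u_k)$ and $r_k\in K(u_k)^-$ converge weakly to limits $p$ and $r$. These satisfy $r=A^*p-g$ and the inclusion in (2).

We have $\xi(u_k)\to\bar\xi$ in $V^*$ and $|p_k|\rightharpoonup|p|$ in $V$. Passing to the limit in $\langle\xi(u_k),|p_k|\rangle=0$ gives $p\in V_1$. By interior regularity, $w(u_k)\to\bar w$ locally uniformly, so $r$ vanishes on $C_c^\infty(\mathcal I)$. Hence $p$ is a multiplier.

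Proposition 3.4 therefore adds to the system of [8] the sign condition $p\ge0$ q.e. on $\mathcal A\setminus\mathcal E(\bar u)$, without any constraint qualification. Under the hypotheses of Theorem 5.2(b) or (c), the limit is the unique S-multiplier. No convergence of active sets and no extra regularity of $r$, as considered in [8, Remark 4.9], is needed.

We do not recover the alternative (42)–(43) of [8], by which $r$ has one sign on the active set. S-multipliers do not have this property in general. For $\psi=0$ and $b=-1$ all states vanish, so $p=0$ and $r=y_d$.

Compared with [17], the sign restriction $a\le0<b$ is replaced by a condition that is also necessary in the situations of Corollary 4.8. In return, we use bounded and uniformly separated control bounds and an obstacle with $A\psi\in L^\sigma(\Omega)$.

The characterization is not complete in every case. With several wells, sufficiency involves all admissible $D$, whereas necessity is proved only for isolated $D$. We prove no converse for bounds that change sign. We also do not know whether the smoothness of $A\psi-b$ in Theorem 5.2(c) can be removed.
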